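# The Worst-case Cost of Intrinsic Estimation of Event Rates with Doubly-censored Survival Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Electronic health records (EHR) supply inexpensive features for many patients and verified onset times for few. The SEEDS method of Wang et al. (2023) estimates a survival rate $S(t)$ from such data under double censoring, by imputing from a time-specific logistic model. The coefficients are chosen "intrinsically", by minimizing the estimated variance. The reported variance is then asymptotically no larger than the supervised one, even when the model is wrong. We determine how much larger the actual risk can be. For the estimator based on exact event time labels, with a fixed number $d\ge5$ of basis functions, the worst-case ratio of asymptotic mean squared error to that of the supervised estimator has exact order
$$d\,\log\frac1{S(t)\{1-S(t)\}}.$$
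The lower bound comes from laws under which the model is misspecified and the variance has several minimizers. These laws satisfy the original regularity conditions, after a sign in those conditions is corrected, so the published normal limit needs a further assumption. Under them the combined SEEDS estimator has a biased limit, and its 95% interval has limiting coverage at most $3[S(t)\{1-S(t)\}]^{cd}$ for an absolute constant $c>0$. Because the model is refitted at each time, small perturbations do not remove the problem: every sufficiently close law with continuous times and uniformly bounded features has a time at which the exact-label estimator has a biased limit. Choosing the slopes on a small pilot sample removes the loss.

## 1 Introduction

In EHR studies the onset of a disease may precede a patient's first visit or follow the last one, and establishing it requires chart review. Wang et al. (2023), henceforth WZCW, proposed SEEDS to estimate a survival curve from a few reviewed records and many unreviewed ones. At each time, they fit a logistic working model to the reviewed records and average its predictions over the others. They do this for three types of label and combine the results.

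Survival rates near one are typical in this setting. For example, only 212 of the 1,613 reviewed patients in their study of type 2 diabetes had developed the disease by their last visit. The working model is also not expected to be correct. It therefore matters how the method behaves under misspecification when events are rare.

WZCW prove a gain over supervised estimation when the working model is correct. To handle misspecification, they choose the coefficients that minimize the estimated variance. This device was developed by Rubin and van der Laan (2008), Cao et al. (2009) and Tan (2010), and was brought to semi-supervised inference by Gronsbell et al. (2022). Guo and Basse (2023) and Cohen and Fogarty (2024) analyze nonlinear imputation assuming that the fit stabilizes around a deterministic function. Zhou et al. (2026) treat semi-supervised regression under double censoring. These works do not quantify the loss when the variance criterion has several minimizers.

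Several ingredients of our analysis are known. Shapiro (1991) showed that the optimal value of a sample program with several population minimizers behaves like a minimum of Gaussian variables. Auer et al. (1996) used a product construction to obtain exponentially many local minima of logistic least squares. Leeb and Pötscher (2005) explained why pointwise limits can mislead after selection. Hanneke et al. (2024) found a logarithmic loss for empirical risk minimization in classification. Our lower bound needs many *global* minimizers under a calibration constraint, and it concerns the resulting estimate of a mean.

In this paper, we find the exact order of the worst-case loss from the intrinsic step. The loss grows linearly with the number of basis functions. Even with five basis functions, it is unbounded as the event becomes rare. Up to a constant, it is the largest loss that any calibrated choice of logistic coefficients can incur. To our knowledge, no earlier result gives the order of this loss.

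Section 2 treats the exact-label estimator, the combined estimator, the behavior across time, and a repair. Section 3 discusses the scope of the results, and the Appendix contains the proofs.

## 2 Worst-case analysis of the estimation method

Let $T$ be the event time, independent of the observed window $(L,U)$. Fix $t$ and put
$$Y=I(T\ge t),\qquad \theta=S(t)\in(0,1),\qquad \pi=\Pr(L<t\le U)>0 .$$
Call a record *eligible* if $L<t\le U$. Chart review of an eligible record reveals $Y$.

Let $\Phi\in\mathbb R^d$ be the basis, not counting the intercept. It is computed from the covariates and from the censored surrogate $(X^*,\delta^*)$. Here $X^*=\max\{L,\min(T^*,U)\}$, and $\delta^*=1,2,3$ according as the surrogate time $T^*$ falls inside, after or before the window. Let $P$ be the law of $(Y,\Phi)$ among eligible records, so that $PY=\theta$.

There are $n$ labeled and $N$ unlabeled independent records, with $n/N\to0$ and $d$ fixed. Write $P_n$ and $P_N$ for the empirical laws of the eligible records in the two samples. The supervised estimator $\widehat S_{\rm SD}=P_nY$ satisfies $n\pi E(\widehat S_{\rm SD}-\theta)^2\to\theta(1-\theta)$.

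### 2.1 Step 1: Estimation based on the exact event time label

Let $g(x)=e^x/(1+e^x)$. A fit $f=g(\alpha+b^\top\Phi)$ is *calibrated* for a law if it has the same mean as $Y$ under that law. Each slope $b$ has a unique calibrating intercept. Write $f_b$ and $\hat f_b$ for the fits calibrated under $P$ and $P_n$, and set
$$r_b=Y-f_b,\qquad Q(b)=Pr_b^2,\qquad Q_n(b)=P_n(Y-\hat f_b)^2,\qquad Q_*=\inf_bQ(b).$$
The intrinsic estimator of WZCW is
$$\widehat S_{\rm SSD}=P_N\hat f_{\hat b},\qquad \hat b\in\arg\min_b Q_n(b).$$
Any measurable choice of minimizer is allowed, and we take $\hat b=0$ if there is none. On the exponentially rare event that a fit or an average is undefined, the estimator may take any value in $[0,1]$.

The variance estimate $\widehat\Sigma$ of WZCW is $Q_n(\hat b)/\pi$ up to a factor tending to one in probability. Their interval is $\widehat S_{\rm SSD}\pm1.96(\widehat\Sigma/n)^{1/2}$. Since $Q_*\le Q(0)=\theta(1-\theta)$, the reported variance is asymptotically no larger than the supervised one.

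Theorem 2.1 of WZCW asserts a centered normal limit. Its proof obtains uniqueness of the minimizer of $Q$ from Tian et al. (2007). That result concerns a monotone score equation and does not apply to the nonconvex function $Q$.

To describe the limit without uniqueness, define
$$\lambda_b=\frac{2P\{r_bf_b(1-f_b)\}}{P\{f_b(1-f_b)\}},\qquad \ell_b=r_b^2-\lambda_br_b .$$
Let $\mathbb G$ be the centered Gaussian process with the covariances of $P$.

**Condition F.** The basis is bounded, $Q$ has finitely many minimizers $b_1,\dots,b_J$, and $\liminf_{|b|\to\infty}Q(b)>Q_*$. For $i\ne j$, the function $\ell_{b_i}-\ell_{b_j}$ is not $P$-almost surely constant.

**Theorem 1.** *Under Condition F, $\widehat\Sigma\to Q_*/\pi$ in probability and*
$$(n\pi)^{1/2}(\widehat S_{\rm SSD}-\theta)\xrightarrow{d}\zeta:=\mathbb G r_{b_{\hat\jmath}},\qquad \hat\jmath=\arg\min_j\mathbb G\ell_{b_j}.$$

For $J=1$ this is the limit stated by WZCW. For $J>1$, the noise that selects the minimizer may be correlated with the estimation error. Our main result measures the damage. Put
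$$\Lambda(\theta)=\log\frac1{\theta(1-\theta)}.$$

We compare our examples with Conditions C1–C6 of WZCW, with one correction. Their C6 requires two matrices $\mathbf A_1,\mathbf A_2$ to be positive definite, but as printed these are negative definite whenever the working model is correct. We reverse their signs, so that C6 asks for a positive definite Hessian of the squared error.

**Theorem 2.** *There are absolute constants $c_1,C_1>0$ such that the following hold.*

*(a) For every $d\ge1$ and every law,*
$$\limsup_{n\to\infty}\frac{n\pi E(\widehat S_{\rm SSD}-\theta)^2}{\theta(1-\theta)}\le C_1d\,\Lambda(\theta).$$
*The same bound holds when $\hat b$ is any measurable function of the labeled data.*

*(b) For every $d\ge5$ and $\theta\in(0,1)$, there is a law with $S(1)=\theta$ that satisfies, at $t=1$, Condition F and the independence assumption and Conditions C4–C6 of WZCW, with the matrix conditions holding at every minimizer. For this law,*
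$$(E\zeta)^2\ge c_1d\,\Lambda(\theta)\,\theta(1-\theta),\qquad \Pr(|\zeta|\le1.96\,Q_*^{1/2})\le3\{\theta(1-\theta)\}^{c_1d}.$$
*Consequently the ratio in (a) has lower limit at least $c_1d\Lambda(\theta)$, and the coverage of the 95% interval has upper limit at most $3\{\theta(1-\theta)\}^{c_1d}$.*

The example works as follows for small $\theta$. Two nearby covariate values have very different risks, which forces a steep fit. Calibration then requires some predicted risk to be placed elsewhere. The remaining covariate values are the vertices of about $d/2$ polygons, each with about $2/\theta$ vertices. A good steep fit can use only one edge of each polygon, and all choices of edges tie. The sample criterion favors edges that happen to be overrepresented among the labeled records, so it underestimates $\theta$.

### 2.2 Step 2: Combination of three estimators

SEEDS combines $\widehat S_{\rm SSD}$ with two kernel estimators. One uses the label $I(T\ge L)$. Its fit minimizes squared error with weights $K^2\{(L-t)/h\}$, subject to calibration with weights $K\{(L-t)/h\}$. The predictions are averaged over the unlabeled records with bandwidth $H$. The other estimator uses $U$ in place of $L$.

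The combined estimator $\widehat S_{\rm SSC}$ has weights $\widehat V^{-1}\mathbf 1/(\mathbf 1^\top\widehat V^{-1}\mathbf 1)$, where $\widehat V$ is the residual-based covariance estimate. WZCW also compute $\widehat V$ by cross-fitting with a fixed number of folds. We put that version on the same $1/n$ scale as the plug-in version.

As in their Conditions C1–C3, let $K$ be a symmetric, compactly supported density of bounded variation, and let $\log N/\log n\to\kappa_0>8/5$. For each kernel estimator, take $h\asymp n^{-\kappa_1}$ and $H\asymp N^{-\kappa_2}$ with $\kappa_1,\kappa_2\in(1/5,1/2)$.

**Theorem 3.** *Under the laws constructed for Theorem 2(b), at $t=1$ and with either plug-in or cross-fitted weights,*
$$\widehat S_{\rm SSC}-\widehat S_{\rm SSD}=o_p(n^{-1/2}),$$
*and $n$ times the reported variance of SEEDS converges in probability to $Q_*/\pi$. Hence the risk and coverage conclusions of Theorem 2(b) also hold for SEEDS.*

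### 2.3 Behavior across time

Exact ties might be dismissed as exceptional. However, a survival curve requires solving the minimization problem along a continuum of times, and the global minimizer can jump.

**Theorem 4.** *The law in Theorem 2(b) can be chosen so that, for some $\delta>0$, the following hold.*

*(a) For $0<|t-1|\le\delta$, Condition F holds with a unique minimizer. Nevertheless,*
$$\liminf_{n\to\infty}\ \sup_{0<|t-1|\le\delta}\frac{n\pi(t)E\{\widehat S_{\rm SSD}(t)-S(t)\}^2}{S(t)\{1-S(t)\}}\ge c_1d\,\Lambda(\theta).$$

*(b) Fix a bounded set containing the values of $\Phi$. Consider laws of $(T,L,U,\Phi)$ under which $\Phi$ lies in this set, $T$ is independent of $(L,U)$, and $T,L,U$ have no atoms. Every such law that is sufficiently close to the example in total variation has a time $t\in[1-\delta,1+\delta]$ at which $n^{1/2}\{\widehat S_{\rm SSD}(t)-S(t)\}$ converges to a distribution with nonzero mean.*

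By (a), assuming uniqueness restores the pointwise theorem but gives no uniform protection. By (b), uniqueness at all times cannot be justified as a generic property.

### 2.4 A pilot-sample method

The loss can be avoided by sample splitting, a standard remedy when an optimizer is not unique; see Luedtke and van der Laan (2016) for a sequential version. Set aside $n_0$ labeled records, where $n_0\to\infty$ and $n_0/n\to0$. On them, choose $\tilde b$ to minimize the sample criterion to within $1/n_0$. Calibrate the intercept on the remaining labeled records, and let $\widetilde S=P_N\hat f_{\tilde b}$.

**Proposition 5.** *For every law, with no existence or uniqueness assumption on minimizers,*
$$(n\pi)^{1/2}(\widetilde S-\theta)\xrightarrow{d}N(0,Q_*),\qquad n\pi E(\widetilde S-\theta)^2\to Q_*\le\theta(1-\theta),$$
*and $Q_n(\tilde b)\to Q_*$ in probability.*

## 3 Discussion

The guarantee of WZCW for the exact-label estimator extends to misspecified models when Condition F holds with a unique minimizer. With a pilot sample it extends to all laws. For the estimator as proposed, the worst-case factor is of order $d\Lambda(\theta)$, and the reported standard error gives no warning.

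Our examples are adversarial. They use discrete baseline covariates and an uninformative surrogate, and the constant $c_1$ that we obtain is small. We do not claim that the published simulations or the diabetes analysis are affected. The upper bound concerns the exact-label estimator, while the lower bound also covers the combination. The sharp constant and the case $d<5$ remain open.

## Appendix: Proofs of the asymptotic properties

Write $\mathbb G_n=(n\pi)^{1/2}(P_n-P)$. Given their numbers, the eligible records are independent draws from $P$, and those numbers concentrate exponentially around $n\pi$ and $N\pi$. We use this without further comment. VW denotes van der Vaart and Wellner (1996).

Let $\mathcal F$ be the class of all logistic fits, and put
$$\Delta_n=\sup_{f\in\mathcal F}\max\{|(P_n-P)(Y-f)|,\ |(P_n-P)(Y-f)^2|\}.$$
The class $\mathcal F$ is bounded and VC-subgraph. Its $L_2$ covering numbers at radius $x\le1$ are at most $(C/x)^{Cd}$ under every law (VW, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7). Thus the classes in $\Delta_n$ are Donsker, and $n^{1/2}\Delta_n$ has bounded fourth moments (VW, Theorems 2.5.2 and 2.14.1).

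**Lemma A.1.** *We have $\sup_bP|\hat f_b-f_b|\le\Delta_n$ and $\sup_b|Q_n(b)-Q(b)|\le3\Delta_n$. If $\hat b$ is any function of the labeled data, then*
$$(n\pi)^{1/2}(P_N\hat f_{\hat b}-\theta)=\mathbb G_n(Y-\hat f_{\hat b})+o_{L_2}(1).\tag{1}$$

**Proof.** Calibration gives $P\hat f_b-\theta=(P_n-P)(Y-\hat f_b)$. The fits $\hat f_b$ and $f_b$ differ only in the intercept, so their difference has constant sign. Hence $P|\hat f_b-f_b|=|P\hat f_b-\theta|\le\Delta_n$. The bound on $Q_n-Q$ follows because squaring is 2-Lipschitz on $[-1,1]$. Finally, conditioning on the labeled data gives $E\{(P_N-P)\hat f_{\hat b}\}^2=O(1/N)$. ∎

### A.1 Proof of Theorem 1

By Lemma A.1 and Condition F, a minimizer $\hat b$ exists with probability tending to one. Its distance to $\{b_1,\dots,b_J\}$ tends to zero in probability, and $Q_n(\hat b)\to Q_*$.

On compact sets of slopes, $P\{f_b(1-f_b)\}$ is bounded below. Expanding the calibration equation shows that the sample intercept exceeds the population intercept by $P_nr_b/P\{f_b(1-f_b)\}+O_p(n^{-1})$. Substitution gives
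$$Q_n(b)=Q(b)+(P_n-P)\ell_b+O_p(n^{-1}),\tag{2}$$
uniformly on compact sets.

Let $b_{j_n}$ be the minimizer nearest to $\hat b$. We have $Q(\hat b)\ge Q_*$ and $Q_n(\hat b)\le Q_n(b_j)$ for every $j$. Therefore (2) and stochastic equicontinuity give
$$\mathbb G_n\ell_{b_{j_n}}\le\min_j\mathbb G_n\ell_{b_j}+o_p(1).$$
Equicontinuity also makes the right side of (1) equal to $\mathbb G_nr_{b_{j_n}}+o_p(1)$. The variables $\mathbb G\ell_{b_j}$ are almost surely distinct, so the multivariate central limit theorem and continuous mapping complete the proof. ∎

### A.2 Proof of Theorem 2(a)

Replacing $Y$ by $1-Y$ if necessary, assume $\theta\le1/2$. With probability tending to one, $\hat f_{\hat b}$ belongs to $\mathcal F_0=\{f\in\mathcal F:Pf\le2\theta\}$. Every member of $\mathcal F_0$ has $Pf^2\le2\theta$. By (1), uniform integrability and Dudley's entropy bound,
$$\begin{aligned}\limsup n\pi E(P_N\hat f_{\hat b}-\theta)^2&\le E\sup_{f\in\mathcal F_0}\{\mathbb G(Y-f)\}^2\\&\le C\theta+C\Big(\int_0^{\sqrt{2\theta}}\sqrt{d\log(C/x)}\,dx\Big)^2\le C'd\,\theta\log(e/\theta).\end{aligned}$$
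This proves the bound. ∎

### A.3 Proof of Theorem 2(b)

We construct the law for $\theta\le1/2$. For larger $\theta$, use the construction for $1-\theta$ and replace each conditional probability $q_z$ below by $1-q_z$.

#### A.3.1 Construction

Fix a smooth density $\varphi$ on $\mathbb R$ that is positive exactly on $(0,2)$, with distribution function $\Psi$. Let $L<U$ be two ordered independent draws from $\varphi$, and let $T^*$ be a third independent draw. Put $R=(X^*,\delta^*)$. When $d$ is even, append to $R$ an independent fair binary covariate.

Consider the law of $R$ unconditionally, given $L<1\le U$, and given $L=l$ or $U=l$ for $l\in[1/2,3/2]$. Under each law, $\delta^*$ takes all three values and $X^*$ is nonconstant given $\delta^*=1$. The covariance matrices of $R$ are therefore positive definite, uniformly by continuity.

It follows that there are absolute constants $\varepsilon_0,B>0$ such that, under all these laws,
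$$E\{g(a+c^\top R)-2/5\}^2\ge\varepsilon_0\qquad\text{for all }a\in\mathbb R,\ |c|\ge B.\tag{3}$$
Otherwise there would be a sequence with $|c|\to\infty$ along which $a+c^\top R$ is bounded in probability. The bounded variable $c^\top R/|c|$ would then have variance tending to zero, a contradiction.

Fix $\varepsilon\le1/100$ with $0<14\varepsilon^2<\varepsilon_0$, and define
$$m=\lfloor(d-3)/2\rfloor,\quad k=\lceil2/\theta\rceil,\quad w=\tfrac56(1-\varepsilon)\theta,\quad V=1-2w,\quad q=\varepsilon\theta/V .$$

Let $(T,Z)$ be independent of all the variables above, with $Z\in(\mathbb R^2)^m\times\mathbb R$. In each of the $m$ coordinate planes, place a regular $k$-gon of unit radius centered at the origin. For a large number $M$, give $Z$ the following distribution.

| Value $z$ | Probability | $q_z=\Pr(T\ge1\mid Z=z)$ |
|---|---|---|
| $z_+=(0,\dots,0,1+1/M)$ | $w$ | $4/5$ |
| $z_-=(0,\dots,0,1)$ | $w$ | $2/5$ |
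| each of the $mk$ vertices | $p=V/(mk)$ | $q$ |

Let $T$ have a smooth positive conditional density on $(0,\infty)$ with these survival probabilities. Its density values at time 1 will be chosen in Section A.5. Then $S(1)=\theta$, and $\Phi=(Z,R)$ has dimension $d$. There are no time-dependent covariates.

Put
$$v=\frac{2V}{k},\qquad s=\frac{(V-v)q}{2w+v},\qquad\gamma=q+s .$$
Since $k\ge4$, $V\ge1/6$ and $\theta/2\le w\le5\theta/6$, we have
$$q\le3\varepsilon,\qquad \tfrac2{15}\theta\le v\le\theta,\qquad \tfrac3{16}\varepsilon\le s\le\varepsilon,\qquad s\le\gamma\le4\varepsilon.\tag{4}$$

A *selection* $e$ consists of one edge from each polygon. Its $2m$ endpoints, together with $z_\pm$, are called *active*. Define $f_e^\circ(z)=q_z+s$ at active points and $f_e^\circ(z)=0$ elsewhere. The definition of $s$ gives $Pf_e^\circ=\theta$.

Write $\mathcal E(f)=P(f-q_Z)^2$, so that $P(Y-f)^2=P\{q_Z(1-q_Z)\}+\mathcal E(f)$. For calibrated $f$,
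$$\mathcal E(f)+s^2=P(f-q_Z-s)^2.\tag{5}$$
All selections have the same value
$$\mathcal E_0:=\mathcal E(f_e^\circ)=s^2(2w+v)+(V-v)q^2<6\varepsilon^2\theta .$$
By (5), $\mathcal E_0+s^2=(V-v)\gamma^2$.

#### A.3.2 The global minimizers

Write a fit as $g\{\eta(Z)+c^\top R\}$ with $\eta$ affine.

**Lemma A.2.** *Along any sequence $M\to\infty$, let $f_M$ be calibrated fits with $\limsup\mathcal E(f_M)\le\mathcal E_0$. Then there is a subsequence along which $c\to0$ and $g\{\eta(z)\}\to f_e^\circ(z)$ at every support point, for some selection $e$.*

**Proof.** Eventually $\mathcal E(f_M)\le7\varepsilon^2\theta<w\varepsilon_0$. Applying (3) at $z_-$ gives $|c|<B$. By Jensen's inequality, the conditional means of $f_M$ at $z_\pm$ are within $\sqrt{14}\,\varepsilon<0.04$ of $4/5$ and $2/5$. Thus $\eta(z_\pm)$ are bounded. Since $g$ is increasing and $1/4$-Lipschitz, $\eta(z_+)-\eta(z_-)\ge1$. Hence
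$$\eta(0)=\eta(z_-)-M\{\eta(z_+)-\eta(z_-)\}\to-\infty .$$

Pass to a subsequence along which $c$ converges and each $\eta(z)$ converges in $[-\infty,\infty]$. The limiting fit $f$ is calibrated and has $\mathcal E(f)\le\mathcal E_0$.

The origin is an affine combination of any three vertices of a polygon. So at most two vertices in each polygon have a finite limit. Every other vertex has $f=0$ or $f=1$, and contributes at least $p\gamma^2$ to (5). As $\gamma<1/2$, equality requires $f=0$. The total contribution is at least
$$m(k-2)p\gamma^2=(V-v)\gamma^2=\mathcal E_0+s^2 .$$
Equality must therefore hold throughout. Each polygon has exactly two vertices with finite limits, and $f=0$ at its other vertices. At those two vertices and at $z_\pm$ we have $f=q_z+s$ almost surely, which forces $c=0$.

It remains to show that the two vertices are adjacent. Their chord cannot contain the origin, because $\eta(0)\to-\infty$. If they were not adjacent, some vertex would lie strictly on the opposite side of the chord from the origin. There $\eta$ would tend to $+\infty$, which has been excluded. ∎

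**Lemma A.3.** *For all large $M$, the function $Q$ has exactly $k^m$ minimizers $b_e$, one for each selection, and $\liminf_{|b|\to\infty}Q(b)>Q_*$. Each minimizer has a positive definite Hessian and has $c=0$. As $M\to\infty$, we have $f_{b_e}\to f_e^\circ$ and $\lambda_{b_e}\to-2s$.*

**Proof.** Fix $e$. Use as coordinates the vector $u$ consisting of $c$ and the $2m+2$ values of $\eta$ at the active points. This is an invertible linear change of the $d+1$ coefficients. Let $u^\circ$ have $c=0$ and active values $g^{-1}(q_z+s)$.

Every inactive vertex is an affine combination of the origin and the two active vertices of its polygon, with a positive coefficient on the origin. On a fixed small ball around $u^\circ$, its linear predictor is therefore at most $-aM$ for some $a>0$ and all large $M$. The gradient of that predictor is $O(M)$. Hence $\mathcal E(f)$ and $Pf$ converge in $C^2$ on the ball to the functions obtained by setting $f=0$ at inactive points.

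For these limiting functions, the Lagrangian $\mathcal E(f)-2sPf$ equals $P(f-q_Z-s)^2$ plus a constant. Its gradient vanishes at $u^\circ$. Its Hessian there is
$$2P\{I(Z\text{ active})\,f^2(1-f)^2\,\psi\psi^\top\},$$
where $\psi$ consists of $R$ and the indicators of the active points. This matrix is positive definite, since $R$ is independent of $Z$ and has nonsingular covariance. The constraint $Pf=\theta$ has nonzero gradient.

The Lagrange equations thus have a nonsingular Jacobian. By the implicit function theorem, for large $M$ they have a unique solution in a fixed neighborhood of $(u^\circ,2s)$. It converges to $(u^\circ,2s)$ and is a nondegenerate constrained local minimum. In particular, its value of $\mathcal E$ tends to $\mathcal E_0$.

Lemma A.2 now shows that, for large $M$, all calibrated fits within $1/M$ of the infimum lie arbitrarily close to one of the points $u^\circ$ in the corresponding coordinates. So the infimum is attained, is separated from infinity, and is attained only at the local solutions just found. Rotations of the individual polygons preserve $P$ and permute these solutions transitively. All $k^m$ of them are therefore global minimizers.

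The same local argument applies with $c$ restricted to zero. At $c=0$, independence makes the derivative of the Lagrangian in $c$ equal to $PR$ times its derivative in the intercept. The restricted solution therefore solves the full equations, and uniqueness gives $c=0$.

Finally, $Y-f_e^\circ$ has conditional mean $-s$ at every active point, which gives $\lambda_{b_e}\to-2s$. ∎

We next check the conditions of WZCW. Independence, C4 and C5 hold by construction. There is no separation, because $0<q_z<1$, and $(1,\Phi)$ has a nonsingular second moment matrix.

In the coordinates $u$, the matrix $-\mathbf A_1$ converges to a positive multiple of
$$P\big[I(Z\text{ active})\,f(1-f)\{f(1-f)+s(1-2f)\}\,\psi\psi^\top\big].$$
The weight is positive at each active value $f\in\{\gamma,\ 2/5+s,\ 4/5+s\}$. So $-\mathbf A_1$ is positive definite for large $M$. The preceding arguments apply to each law of $R$ listed before (3), which gives the same conclusion for $-\mathbf A_2$. The remaining requirements in C6 follow because the constraint gradients are nonzero.

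#### A.3.3 The limit distribution

We first compute with the limiting functions
$$r_e^\circ=Y-f_e^\circ,\qquad \ell_e^\circ=(r_e^\circ)^2+2sr_e^\circ .$$
Their common value $Q^\circ=P(r_e^\circ)^2$ is the limit of $Q_*$, so $Q^\circ\le\theta(1-\theta)$.

For a vertex $x$, let $I_x=I(Z=x)$ and $h_x=I_x\{\gamma+2(Y-q)\}$. Write $x\in e$ if $x$ is an endpoint of a selected edge. Direct expansion gives
$$r_e^\circ=r_0-\gamma\sum_{x\in e}I_x,\qquad \ell_e^\circ=\ell_0-\gamma\sum_{x\in e}h_x,$$
where $r_0$ and $\ell_0$ do not depend on $e$. Distinct selections give nonconstant differences of the $\ell_e^\circ$, so Condition F holds for large $M$.

Represent $\mathbb Gf=\mathbb Wf-(Pf)\mathbb W1$, where $\mathbb W$ is the centered Gaussian process with covariance $P(ff')$. Put $\sigma^2=\gamma^2+4q(1-q)\le1$. The variables
$$\xi_x=\mathbb Wh_x/(\sigma\sqrt p)$$
are independent standard normals. Since $P\ell_e^\circ$ does not depend on $e$, the selected index $\hat e$ maximizes $\sum_{x\in e}\xi_x$. Also $\mathbb Gr_e^\circ=\mathbb Wr_e^\circ$.

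With $\beta=q\gamma+2q(1-q)$, we have $P(r_e^\circ h_x)=p\{\beta-\gamma^2I(x\in e)\}$. Gaussian regression gives, for $\zeta^\circ=\mathbb Wr^\circ_{\hat e}$,
$$E(\zeta^\circ\mid\xi)=\frac{\sqrt p}{\sigma}\Big(\beta\sum_x\xi_x-\gamma^2\max_e\sum_{x\in e}\xi_x\Big).\tag{6}$$

The maximum splits into $m$ maxima, one for each polygon. Each includes $\lfloor k/2\rfloor\ge2$ disjoint edges, whose sums are independent $N(0,2)$ variables. Its expectation is therefore at least an absolute constant times $\sqrt{\log k}$. Using $p=v/(2m)$, $m\ge d/6$, $\log k\ge\Lambda(\theta)$ and (4), we obtain
$$\mu:=-E\zeta^\circ\ge\{c_2\,d\,\Lambda(\theta)\,\theta\}^{1/2}\tag{7}$$
for an absolute constant $c_2>0$.

If the selection is restricted to any set of at least two indices, (6) holds with the maximum taken over that set. The mean is then still strictly negative. We use this in Section A.5.

The right side of (6) is continuous and piecewise linear in $\xi$. Each of its gradients is the vector of regression coefficients of some $\mathbb Wr_e^\circ$, so it has norm at most $(Q^\circ)^{1/2}$. Given $\xi$, the remainder is centered normal with variance at most $Q^\circ$.

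An $A$-Lipschitz function $F$ of a standard normal vector satisfies $Ee^{y(F-EF)}\le e^{y^2A^2/2}$ (Boucheron et al., 2013, Theorem 5.5). Hence $Ee^{y(\zeta^\circ+\mu)}\le e^{y^2Q^\circ}$. Chernoff's bound and the inequality $(x-z)_+^2\ge x^2/2-z^2$ give
$$\Pr\{\zeta^\circ\ge-1.96(Q^\circ)^{1/2}\}\le e^{1.96^2/4}\exp\{-\mu^2/(8Q^\circ)\}<2.7\,e^{-c_2d\Lambda(\theta)/8}.\tag{8}$$

As $M\to\infty$, the Gaussian vector in Theorem 1 converges to the one just studied, whose minimizing index is almost surely unique. Thus $\zeta$ converges in distribution to $\zeta^\circ$. Its mean converges too, since $|\zeta|$ is bounded by a maximum of finitely many Gaussian variables with bounded variances. The same holds for every restricted set of indices.

Fix $M$ large enough that (7) and (8) give the stated bounds with $c_1=c_2/8$, and that all the restricted means remain negative. The conclusions on risk and coverage follow from Theorem 1, Fatou's lemma and the portmanteau theorem. ∎

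### A.4 Proof of Theorem 3

We treat the kernel estimator based on $L$; the one based on $U$ is symmetric. Apply the maximal inequality of VW, Theorem 2.14.1, with the kernel or its square as envelope. It shows that normalized weighted sample averages of fits and squared residuals differ from their population versions by $O_p\{(nh)^{-1/2}\}$, uniformly over $\mathcal F$. On the support of the weights, $I(T\ge L)$ differs from $Y$ with probability $O(h)$.

By (3), all fits with $|c|\ge B$ have normalized weighted squared error at least
$$P\{q_Z(1-q_Z)\}+w\varepsilon_0-o_p(1).$$
The slope $b_e$, with its intercept recalibrated, has error $Q_*+o_p(1)$. This is smaller when $M$ has been chosen large. Hence the fitted coefficient satisfies $|\hat c|<B$ with probability tending to one. This also holds when the default slope zero is used.

For any bounded function $F$,
$$E\{F(X^*,\delta^*)\mid L=l\}=\Psi(l)F(l,3)+\int_l^2\varphi(x)\frac{1-\Psi(x)}{1-\Psi(l)}\{F(x,1)+F(x,2)\}\,dx .$$
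Therefore $l\mapsto E(f\mid L=l)$ has bounded first and second derivatives near 1, uniformly over fits with $|c|\le B$. Calibration and the symmetry of $K$ now bound the error of the kernel estimator by
$$O_p\{(nh)^{-1/2}+h^2+(NH)^{-1/2}+H^2\}.\tag{9}$$
Under the bandwidth conditions, $h$ times this quantity is $o_p(n^{-1/2})$.

Next consider $n\widehat V$.

- Its first diagonal entry tends to $Q_*/\pi>0$. This also holds with cross-fitting, because each training minimizer approaches the set $\{b_e\}$.
- Each kernel diagonal entry has exact order $1/h$ in probability. Indeed, the squared residuals are at most one, and their normalized weighted average is at least $P\{q_Z(1-q_Z)\}-o_p(1)$, uniformly over all fits and folds.
- The off-diagonal entries are $O_p(1)$, because the residuals and the density of $(L,U)$ are bounded.

Write the weights as $(1-a_L-a_U,a_L,a_U)$ and let $h_L,h_U$ be the two labeled bandwidths. The minimizing weights solve
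$$\{D+O_p(1)\}(a_L,a_U)^\top=O_p(1),$$
where $D$ is diagonal with entries of exact orders $1/h_L$ and $1/h_U$. Hence $a_L=O_p(h_L)$ and $a_U=O_p(h_U)$. Together with (9), this proves the asymptotic equivalence. The minimized quadratic form equals the first diagonal entry plus $O_p(h_L+h_U)$, which proves the claim about the variance. ∎

### A.5 Proof of Theorem 4

Let $P$ be the law among eligible records at time 1. Consider laws $P'$ with $\Phi$ in the fixed bounded set and total variation distance $\rho$ from $P$. Let $Q'$ be the corresponding criterion.

The arguments for Lemma A.1 and (2) give $\sup_b|Q'-Q|=O(\rho)$. On compact sets they give
$$Q'(b)=Q(b)+(P'-P)\ell_b+O(\rho^2).$$
The implicit function theorem for the calibrating intercept also shows that $Q'\to Q$ in $C^2$ on compact sets as $\rho\to0$.

By Lemma A.3, there are therefore disjoint balls around the $b_e$ and a number $\rho_0>0$ with the following properties for $\rho<\rho_0$. In each ball, $Q'$ has a unique minimizer. Its value $Q_e(P')$ is continuous in $P'$ and satisfies
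$$Q_e(P')=Q_*+(P'-P)\ell_{b_e}+o(\rho).\tag{10}$$
The infimum outside the balls exceeds all these values. Thus Condition F holds for $P'$, with minimizers indexed by $\mathcal I(P')=\arg\min_eQ_e(P')$.

The Gaussian covariances in Theorem 1 vary continuously with $P'$. By the choice of $M$, we may reduce $\rho_0$ so that the limit has nonzero mean whenever $|\mathcal I(P')|\ge2$.

Let $P^t$ be the law among eligible records at time $t$ in the example. Its distance from $P$ is $O(|t-1|)$. Since $c=0$, the function $\ell_{b_e}$ depends only on $(Y,Z)$. It is affine in $Y$ with slope $1-\lambda_{b_e}-2f_{b_e}(Z)$, and $\lambda_{b_e}$ is the same for all $e$ by symmetry. Let $\chi_z>0$ be the conditional density of $T$ at 1 given $Z=z$. Then (10) yields
$$\frac{d}{dt}Q_e(P^t)\Big|_{t=1}=\text{constant}+2\sum_z\Pr(Z=z)\,\chi_z\,f_{b_e}(z).$$

The functions $f_{b_e}$ are distinct. We can therefore choose $(\chi_z)$ outside finitely many hyperplanes so that these derivatives are all different. For sufficiently small $\delta$, we then have $\mathcal I(P^t)=\{e_-\}$ on $[1-\delta,1)$ and $\mathcal I(P^t)=\{e_+\}$ on $(1,1+\delta]$, with $e_-\ne e_+$. We also take $\delta$ small enough that these laws lie within $\rho_0/2$ of $P$.

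For fixed $n$ and $N$, the data used by the estimator at time $t$ have a law that is continuous in $t$ in total variation. The estimator is bounded, so its mean squared error is continuous at $t=1$. Part (a) now follows from Theorem 2(b).

For (b), a sufficiently close law gives a path $t\mapsto P'^{\,t}$ that stays within $\rho_0$ of $P$. The path is continuous because $T,L,U$ have no atoms. It retains the unique indices $e_-$ and $e_+$ at the two endpoints.

The finitely many sets $\{t:e\in\mathcal I(P'^{\,t})\}$ are closed and cover $[1-\delta,1+\delta]$, and at least two are nonempty. By connectedness, two of them intersect. At such a time, Theorem 1 gives a limit with nonzero mean. ∎

### A.6 Proof of Proposition 5

Lemma A.1, applied to both parts of the labeled sample, gives $Q(\tilde b)\to Q_*$ and $Q_n(\tilde b)\to Q_*$ in probability. It also gives $P(\hat f_{\tilde b}-f_{\tilde b})^2\to0$. By (1) and equicontinuity, the normalized error is $\mathbb G_nr_{\tilde b}+o_p(1)$, with $\mathbb G_n$ formed from the remaining records.

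Given the pilot sample, this is a normalized sum of independent, bounded, centered variables with variance $Q(\tilde b)$. The Lindeberg theorem gives the normal limit. The fourth moment bound on $n^{1/2}\Delta_n$ gives convergence of the mean squared error. ∎
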